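\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\id}{\mathrm{id}}

\title{The Lipschitz cost of interpolation in GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lipschitz-based generalization bounds for GANs need a generator with a small Lipschitz constant. An exact fit needs a generator that sends the $m$ sampled noise vectors onto the $m$ training examples, in any order. We determine when these two demands are compatible. Let the noise have dimension $n$, and let the data be a Lipschitz image of $d\ge2$ uniform variables. If $n>d$, interpolation is asymptotically free: it is possible with $1+o(1)$ times the Lipschitz constant of the true generator. If $n<d$ and the true generator is bi-Lipschitz, then with high probability the least constant is exactly $\max_j b_j/a_j$, where $a_j$ and $b_j$ are the $j$th smallest distances among the noise vectors and among the examples. It has order $m^{2/n-2/d}$, and we find its limit law for uniform data. The transition at $n=d$ costs only a power of $\log m$. It follows that the interpolating generators of least Lipschitz constant are all consistent if and only if $n>d/2$.
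\end{abstract}

\section{Introduction}

A \textit{Generative Adversarial Network} (GAN) \citep{goodfellow} fits a generator $G$ to data by playing it against a discriminator $D$. In the Wasserstein form \citep{arjovsky}, the training problem is
\begin{equation}\label{eq-gan}
\min_{\Lip(G)\le L}\ \max_{\Lip(D)\le1}\ \E_{x\sim\widehat P_x}D(x)-\E_{z\sim\widehat P_z}D(G(z)),
\end{equation}
where $\widehat P_x$ and $\widehat P_z$ are the empirical distributions of $m$ examples and $m$ noise vectors.

\citet{than} study GANs in this setting, with two fixed samples of equal size. Their generalization bounds improve as the Lipschitz constants of the players decrease. They also discuss overparameterized models, which fit the sample exactly. In supervised learning these two properties conflict, because fitting noisy labels forces a large Lipschitz constant. The generator in (\ref{eq-gan}) seems to face the worst such problem, since its targets are independent of its inputs. However, it may choose which noise vector produces which example. So we ask: \emph{how large must the Lipschitz constant of a generator be for the training loss to vanish?} We also ask: \emph{does the smoothest generator with zero training loss generalize?}

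We answer both questions in terms of the noise dimension $n$ and the intrinsic dimension $d$ of the data.

$\vartriangleright$ One spare noise dimension makes interpolation \emph{free}. For $n>d$, a vanishing perturbation of the true generator reproduces the whole training set, with asymptotically the same Lipschitz constant.

$\vartriangleright$ For $n<d$ we give an \emph{exact formula} for the least Lipschitz constant, valid with high probability. A minimum over $m!$ pairings reduces to sorting two lists of distances. The formula gives the order $m^{2/n-2/d}$ and a limit law.

$\vartriangleright$ We locate a second threshold, at $n=d/2$. Above it, every smoothest interpolating generator is consistent. At or below it, some of them collapse a positive fraction of the noise space to one point.

\textit{Organization:} Section~\ref{sec-related} discusses earlier work. Section~\ref{sec-main} states the results on interpolation, and Section~\ref{sec-gan} applies them to generalization. Section~\ref{sec-conc} lists what remains open. All proofs are in the appendices.

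\section{Related work}\label{sec-related}

\textit{Interpolation and memorization:} The laws of robustness of \citet{bubeck} and \citet{wu} bound from below the Lipschitz constant of a function that fits noisy labels. There the pairing of inputs and targets is prescribed. \citet{nagarajan} consider a generator that outputs training examples on finitely many noise vectors, and ask how often it copies them on unseen noise. \citet{stephanovitch} describe optimal Lipschitz generators for a finite data set and a continuous one-dimensional noise distribution. \citet{luzi} study interpolating GANs as the noise dimension grows. None of these works determines the least Lipschitz constant when the pairing is free.

\textit{Lipschitz maps between point sets:} Feige asked whether every set of $k^2$ lattice points maps bijectively onto the $k\times k$ grid with a bounded Lipschitz constant. \citet{dkk} showed that it does not, and \citet{dymond} gave logarithmic upper bounds for random lattice sets. We borrow from \citet{dymond} the idea of rounding a measure-preserving Lipschitz map by Hall's theorem. Lattice points are separated, however, and our difficulty comes from points that are abnormally close. Such points are also harmless for rough isometries of Poisson processes \citep{peled,basu}, which allow an additive error.

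Closest in subject is the recent preprint of \citet{bbtz} on minimum-distortion matchings of random point sets. We have not been able to compare its theorems with ours. Equal dimensions are the natural setting for distortion, so we claim no priority for Theorem~\ref{thm-equal}, which is included to locate the transition. Our main results concern unequal dimensions.

\textit{Tools:} We use the threshold theorem for spread measures of \citet{fknp}, which builds on \citet{alwz}, and the minimax matching theorems of \citet{leighton} and \citet{shor}. Our density estimate for random maps is modeled on local nondeterminism for Gaussian processes \citep{berman}.

\section{Lipschitz continuity and interpolation}\label{sec-main}

\emph{Notations:} All distances are in the sup norm, written $|\cdot|$. The noise sample $Z=\{z_1,\dots,z_m\}$ is i.i.d.\ from the uniform distribution $P_z$ on $[0,1]^n$. Dimensions are fixed, and ``w.h.p.'' means with probability tending to one as $m\to\infty$. We use two assumptions on the data distribution $P_x$.

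\begin{assumption}\label{as-1}
$P_x$ is the image of the uniform distribution on $[0,1]^d$, with $d\ge2$, under a Lipschitz map $T:[0,1]^d\to\R^{n_x}$.
\end{assumption}

\begin{assumption}\label{as-2}
Assumption~\ref{as-1} holds and $T$ is bi-Lipschitz.
\end{assumption}

Thus $T$ is a true generator. We write the examples as $T(x_1),\dots,T(x_m)$, where $X=\{x_1,\dots,x_m\}$ is a uniform sample from $[0,1]^d$, independent of $Z$.

\begin{definition}
A generator $G:[0,1]^n\to\R^{n_x}$ \textbf{interpolates} if $G_\#\widehat P_z=\widehat P_x$. The least Lipschitz constant of an interpolating generator is denoted by $L_m$.
\end{definition}

The value of (\ref{eq-gan}) is zero exactly when $L\ge L_m$. Applying the extension formula of \citet{mcshane} to each coordinate gives
\[
L_m=\min_{g:Z\to X\text{ bijective}}\ \max_{z\ne z'\in Z}\frac{|T(g(z))-T(g(z'))|}{|z-z'|}.
\]
That extension uses only maxima and affine maps, so a ReLU network attains $L_m$. If the pairing were prescribed, the closest two noise vectors would already force a constant of order $m^{2/n}$.

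\subsection{One spare dimension makes interpolation free}

For $n\ge d$, let $\Pi:[0,1]^n\to[0,1]^d$ keep the first $d$ coordinates. The proof of the next result appears in Appendix~\ref{app-high}.

\begin{theorem}[Free interpolation]\label{thm-high}
Let Assumption~\ref{as-1} hold and $n>d$. There is $c=c(d)>0$ such that w.h.p.\ some $g:[0,1]^n\to[0,1]^d$ maps $Z$ onto $X$ and satisfies
\[
\Lip(g)\le1+m^{-c},\qquad \sup_z|g(z)-\Pi z|\le m^{-c}.
\]
Hence $L_m\le(1+m^{-c})\Lip(T)$ w.h.p. If $T$ is the identity, then $L_m\to1$ in probability.
\end{theorem}

So any Lipschitz constraint that admits the true generator with a little room also admits a generator that reproduces every example. No density or injectivity is assumed.

\textit{Comparison with optimal matching:} The minimax matching theorems pair $\Pi Z$ with $X$ at distance about $m^{-1/d}$. The closest noise vectors are about $m^{-2/n}$ apart, so that pairing proves Theorem~\ref{thm-high} only for $n>2d$. For smaller $n$, tight clusters of noise vectors have to be sent to suitable clusters of examples, which may lie far away. Theorem~\ref{thm-equal} below shows that the condition $n>d$ is the best possible.

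\subsection{The exact cost of missing dimensions}

Let $a_1\le a_2\le\cdots$ be the $\binom m2$ distances between noise vectors, and let $b_1\le b_2\le\cdots$ be those between examples. An $L$-Lipschitz bijection sends the $j$ closest pairs of $Z$ to $j$ different pairs of length at most $La_j$. Therefore
\begin{equation}\label{eq-trivial}
L_m\ge\max_j b_j/a_j .
\end{equation}
This bound ignores how the pairs fit together. We show in Appendix~\ref{app-low} that it is nevertheless attained.

\begin{theorem}[Exact cost]\label{thm-low}
Let Assumption~\ref{as-2} hold and $1\le n<d$. Put $\gamma=2/n-2/d$.
\begin{enumerate}
\item W.h.p., $L_m=\max_j b_j/a_j$.
\item Both $m^{-\gamma}L_m$ and its reciprocal are bounded in probability.
\item If $T$ is the identity, then $m^{-\gamma}L_m$ converges in distribution to
\[
\max_{j\ge1}\frac{(2\Gamma_j')^{1/d}}{(2\Gamma_j)^{1/n}},
\]
where $(\Gamma_j)$ and $(\Gamma_j')$ are the arrival times of two independent Poisson processes of rate one.
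\end{enumerate}
\end{theorem}

Comparing typical spacings would suggest the order $m^{1/n-1/d}$. The true cost is the square of this, and it is set by a few closest pairs.

\subsection{The transition}

\begin{theorem}[Equal dimensions]\label{thm-equal}
Let $n=d$. Under Assumption~\ref{as-1}, w.h.p.\ $L_m\le\Lip(T)(\log m)^5$. Under Assumption~\ref{as-2}, there is $c>0$ such that w.h.p.\ $L_m\ge c\,(\log m)^{1/d}(\log\log m)^{-2/d}$.
\end{theorem}

The proof appears in Appendix~\ref{app-equal}.

\textit{How are the pairings found?} The three upper bounds share one construction. Call a point \emph{crowded} if it has a neighbor much closer than the typical spacing. We stir the space by a random volume-preserving map that is Lipschitz-close to the identity and has independent randomness at every scale. Even for fixed $Z$, the images of the crowded points then form a spread random set. By the theorem of \citet{fknp}, one realization of the map places all of them on examples at once. Since volume is preserved, the other points remain evenly distributed, and Hall's theorem sends them to the remaining examples nearby. When $n<d$, we first wind the noise cube through a $d$-dimensional torus and place the closest pairs by hand.

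\section{Generalization of interpolating GANs}\label{sec-gan}

The inner maximum in (\ref{eq-gan}) is the Wasserstein distance $W_1(G_\#\widehat P_z,\widehat P_x)$. Both corollaries below are proved in Appendix~\ref{app-cor}.

\subsection{The joint error}

\citet{than} call the difference between the empirical and population min-max values the \emph{joint error}. For Lipschitz families they bound it by $O(m^{-1/(n+2)}+m^{-1/(n_x+2)})$. For the families in (\ref{eq-gan}) we can say when it vanishes.

\begin{corollary}\label{cor-joint}
Let Assumption~\ref{as-2} hold, let $n\ge d$, and fix $L>\Lip(T)$. The joint error of (\ref{eq-gan}) is w.h.p.\ exactly zero if $n>d$, and w.h.p.\ positive if $n=d$.
\end{corollary}

\subsection{From interpolation to consistency}

Let $\mathcal R_m$ be the supremum of $W_1(G_\#P_z,P_x)$ over all interpolating generators with $\Lip(G)=L_m$.

\begin{corollary}[Consistency threshold]\label{cor-cons}
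Let Assumption~\ref{as-2} hold. If $n>d/2$, then $\mathcal R_m\to0$ in probability. If $n\le d/2$, then $1/\mathcal R_m$ is bounded in probability.
\end{corollary}

The same threshold governs the bounds of \citet{than}. Their noise term has order $L\lambda+(m\lambda^n)^{-1/2}$ with a free parameter $\lambda$, and it can tend to zero only if $L=o(m^{1/n})$. By our theorems, such a constraint admits an interpolating generator w.h.p.\ only if $n>d/2$. In the range $d/2<n<d$, the noise has fewer dimensions than the data and the fit is exact, yet the generated distribution converges to $P_x$.

\section{Conclusion}\label{sec-conc}

Freedom in the pairing lowers the Lipschitz cost of interpolation from $m^{2/n}$ to $m^{2/n-2/d}$ when $n<d$, and removes it when $n>d$. We have not found the exact power of the logarithm at $n=d$, and we have not treated $d=1$. The results are asymptotic, concern a fixed noise sample, and do not say whether gradient training finds these generators.

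\appendix

\section{Preliminaries}

Throughout, $m$ is large and $\ell=\log m$. Constants $c,C>0$ depend only on $n,d,T$ and may change from line to line. Coordinates are written as superscripts, $B(y,t)$ is a closed ball, and $\T=\R/\Z$. We put
\[
\Delta_0=\ell^{4/5}m^{-1/d},\qquad X'=\{x_i:i\le\lceil m/\log\ell\rceil\}.
\]
The folding map $\tau:\T^d\to[0,1]^d$, given by $\tau(y)^\alpha=2\dist(y^\alpha,\Z)$, is $2$-Lipschitz and preserves the uniform distribution. We \emph{lift} a uniform point of the cube to a uniform point of $\T^d$ by choosing one of its $2^d$ preimages at random.

A list of $m$ points in the cube or torus is \emph{$\Delta$-uniform} if its empirical distribution can be coupled with the uniform distribution with displacement at most $\Delta$. We use three published results.

\begin{fact}[\citealp{fknp}, Theorem 1.6]\label{fact-spread}
There is an absolute constant $K_0$ with the following property. Let $\mathcal A$ be a random subset of a finite set $V$, with $|\mathcal A|\le m$ and $\Pr(S\subseteq\mathcal A)\le q^{|S|}$ for all $S\subseteq V$. Then a uniformly random subset of $V$ of a given size at least $K_0q|V|\log m$ contains a set in the support of $\mathcal A$, with probability tending to one as $m\to\infty$, uniformly in $V$, $q$ and $\mathcal A$.
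\end{fact}

The cited theorem concerns hypergraphs with repeated edges. Approximating probabilities by rationals gives the form above.

\begin{fact}[\citealp{leighton,shor}; see \citealp{trillos}]\label{fact-match}
For $d\ge2$, a sample of $m$ independent uniform points of $[0,1]^d$ is w.h.p.\ $C\ell^{3/4}m^{-1/d}$-uniform. In particular it is w.h.p.\ $\Delta_0$-uniform.
\end{fact}

\begin{fact}[\citealp{silverman}]\label{fact-poisson}
Let $a_1\le a_2\le\cdots$ be the distances among $m$ independent uniform points of $[0,1]^k$. For fixed $j_0$, the vector $(\frac12m^2(2a_j)^k)_{j\le j_0}$ converges in distribution to $(\Gamma_j)_{j\le j_0}$.
\end{fact}

We also use a simple \emph{occupancy bound}. Suppose that, for every $k$, any $k$ out of at most $m$ random points all lie in a given set with probability at most $p^k$. Then the set contains $k$ or more of the points with probability at most $(emp/k)^k$. So w.h.p.\ none of polynomially many such sets contains more than $C(mp+\ell)$ points. Since $m\Delta_0^d\ge\ell^{8/5}$, a grid of balls gives, for any given $\Delta\ge\Delta_0$,
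\begin{equation}\label{eq-sparse}
\max_x|X'\cap B(x,\Delta)|\le C\,(m\Delta^d/\log\ell+\ell)=o(m\Delta^d)\quad\text{w.h.p.}
\end{equation}

\begin{lemma}[Completing a matching]\label{lem-hall}
Let $(u_i)$ and $(x_i)$ be $\Delta$-uniform lists of $m$ points in $[0,1]^d$, with $\Delta\le1$. Consider a partial matching between them with edges of length at most $\Delta$. Suppose that every ball of radius $\Delta$ contains at most $\frac128^{-d}m\Delta^d$ matched points $x_i$. Then the matching extends to a perfect matching with edges of length at most $7\Delta$.
\end{lemma}

\begin{proof}
Let $S$ be a nonempty set of unmatched $u$'s, and let $S_t$ be its closed $t\Delta$-neighborhood in the cube. By Hall's theorem it suffices to find $|S|$ unmatched $x$'s in $S_7$. Take a maximal set $\mathcal N$ of points of the cube at distance exactly $3\Delta$ from $S$ and more than $4\Delta$ from each other. Put $b=\frac12|\mathcal N|m\Delta^d$.

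The balls $B(v,2\Delta)$, $v\in\mathcal N$, are disjoint and lie in $S_5\setminus S$. Each contains at least $m\Delta^d$ of the $u$'s. At most $\frac12m\Delta^d$ of these are matched, since their partners lie in $B(v,3\Delta)$. So $S_5$ contains at least $|S|+b$ unmatched $u$'s.

Every point of $S_7\setminus S_4$ is within $8\Delta$ of $\mathcal N$, as one sees by moving it straight toward $S$. So $S_7\setminus S_4$ contains at most $b$ matched $x$'s. The matched $x$'s in $S_4$ have partners in $S_5$. Finally, $S_7$ contains at least $m\operatorname{vol}(S_6)$ of the $x$'s, and $S_5$ contains at most that many $u$'s. Hence $S_7$ contains at least $(|S|+b)-b$ unmatched $x$'s.
\end{proof}

\section{A random volume-preserving map}

We treat two geometries together. Each has a space $\Omega$ of dimension $N\ge2$, a measure-preserving map $\pi:\Omega\to E$, and $d'$ coordinates with a boundary.
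\begin{itemize}
\item[(I)] $\Omega=E=\T^d$ and $\pi(y)=My$ for a positive integer $M$. Here $N=d$ and $d'=0$.
\item[(II)] $E=[0,1]^d$, $\Omega=E\times\T$, and $\pi$ is the projection. Here $N=d+1$, $d'=d$ and $M=1$.
\end{itemize}
Let $\beta_\alpha(y)=\min(y^\alpha,1-y^\alpha)$ for $\alpha\le d'$, and $\beta_\alpha(y)=1$ otherwise. Fix a nonempty finite set $\cP\subset\Omega$ of \emph{pins} and a radius $r\in[m^{-3},1/5]$. For $y\in\Omega$ and $\mathbf y=(y_1,\dots,y_k)\in\Omega^k$, define
\[
\nu(y,t)=\prod_{\alpha=1}^N\min(t,\beta_\alpha(y)),\qquad
t_i(\mathbf y)=\min\Big\{\min_{j<i}|y_i-y_j|,\ \max(\dist(y_i,\cP),5r)\Big\}.
\]

\begin{lemma}\label{lem-stir}
There is $c_0>0$ such that for $0<\eta\le c_0/\ell$ there is a random diffeomorphism $\Phi=\id+u$ of $\Omega$, with $u:\Omega\to\R^N$, satisfying the following.
\begin{enumerate}
\item[(a)] $\Phi$ preserves volume and every boundary face, and $\sup|u|+\Lip(u)\le C\eta\ell\le1/2$.
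\item[(b)] $|u(p)|\le r$ for every $p\in\cP$.
\item[(c)] If $y_1,\dots,y_k$ are interior points with mutual distances at least $m^{-3}$, then $(\Phi(y_i))_{i\le k}$ has a density bounded by $\prod_{i=1}^k C\eta^{-N}/\nu(y_i,t_i(\mathbf y))$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{One move.} Let $s\in[m^{-4},1/16]$ be a power of two, let $o\in\Omega$ be a point of the grid $s\Z^N$, and use coordinates $\zeta=(y-o)/s$. Call $\alpha$ \emph{tied} if $\alpha\le d'$ and $o^\alpha\in\{0,1\}$. The index $N$ is never tied. Fix a smooth function $\chi$ that equals $1$ on $|\zeta|\le3/4$ and has compact support in $|\zeta|<1$. For $\alpha<N$, put $\psi_\alpha=\chi\zeta^N\zeta^\alpha$ if $\alpha$ is tied, and $\psi_\alpha=\chi\zeta^N$ otherwise. Put $\psi_N=\chi\zeta^1$. The fields
\[
V_\alpha=(\partial_N\psi_\alpha)\mathbf e_\alpha-(\partial_\alpha\psi_\alpha)\mathbf e_N\quad(\alpha<N),\qquad
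V_N=(\partial_1\psi_N)\mathbf e_N-(\partial_N\psi_N)\mathbf e_1
\]
are divergence free and tangent to the boundary faces. The \emph{move} $(s,o)$ with parameter $v\in[-\eta,\eta]^N$ is the time-one flow of $\sum_\alpha v^\alpha V_\alpha$. It preserves volume and faces, it displaces points by at most $C\eta s$, and its derivative is within $C\eta$ of the identity.

A trajectory that starts in $|\zeta|\le0.6$ stays where $\chi=1$. With $\bar v=\sum_{\alpha\text{ tied}}v^\alpha$, its endpoint has coordinates
\[
e^{v^\alpha}\zeta^\alpha\ \ (\alpha\text{ tied}),\qquad
\zeta^\alpha+v^\alpha\ \ (\alpha<N\text{ not tied}),\qquad
e^{-\bar v}\zeta^N+v^N\!\int_0^1e^{-\bar vt}\,dt .
\]
This is an injective triangular function of $v$. So for uniform $v$, the image of such a point $y$ has density at most $C\eta^{-N}/\nu(y,s)$ on $\Omega$.

\emph{The composition.} Give all moves independent uniform parameters. Omit those with $s\ge r$ and $\dist(o,\cP)<s$. Moves with the same $s$ and the same class of $o/s$ modulo $2$ have disjoint supports, and we group them into one layer. Let $\Phi$ apply the $O(\ell)$ layers in order of decreasing $s$. Then (a) holds for $\Phi$ and for every partial composition. In particular, these maps change distances and the functions $\beta_\alpha$ by factors in $[1/2,3/2]$. Layers with $s\ge r$ fix the pins, and the others move them by at most $C\eta r\le r$ in total. This gives (b).

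\emph{The density.} Fix $i$, put $t=t_i(\mathbf y)$, and choose the scale $s\in(t/32,t/16]$. Condition on all moves of larger scales. Let $o$ be a grid point of scale $s$ nearest to the resulting image of $y_i$. The move $(s,o)$ is not omitted. Indeed, if $s\ge r$, then $t>5r$, so $\dist(y_i,\cP)\ge t$ and the image of $y_i$ is at distance at least $8s$ from $\cP$.

Now condition on all moves other than $(s,o)$. When $(s,o)$ is applied, the image of $y_i$ has $|\zeta|\le1/2+C\eta\le0.6$. The images of $y_1,\dots,y_{i-1}$ are at least $8s$ away from it, hence outside the support. So $\Phi(y_1),\dots,\Phi(y_{i-1})$ are determined by the conditioning. Since later moves preserve volume, $\Phi(y_i)$ has conditional density at most $C\eta^{-N}/\nu(y_i,t)$. The chain rule gives (c).
\end{proof}

\section{Placing the crowded points}

In either geometry, take parameters $m^{-3}\le\delta\le r\le1/(5M)$, $1\le I\le m$ and $\eta\le c_0/\ell$. Define
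\[
K=\eta^{-N}\ell^{1+d'},\qquad \theta(t)=mt^N+\ell\,t^{N-d}M^{-d},\qquad \epsilon=\theta(r)+I\theta(\delta).
\]
We assume the following.
\begin{enumerate}
\item[(H1)] The pins are deterministic and have mutual distances at least $4/M$.
\item[(H2)] $\mu$ is a probability measure on $\Omega$ with density at most $CI$, and $\mu(B(y,t))\le Ct^N$ for all $y$ and all $t\ge\delta$. In geometry (II), $\mu$ is uniform.
\item[(H3)] $Y$ is a list of at most $m$ random points, any $k$ of which have joint law at most $(2\mu)^{\otimes k}$.
\item[(H4)] $K\ell\sqrt\epsilon\le(\log\ell)^{-3}$.
\end{enumerate}
Let $Y_0$ be the set of \emph{crowded} points of $Y$, meaning those within distance $r$ of another point of $Y$. In geometry (I), replace $X'$ by its lift. We take $Y$, $\Phi$ and $X'$ to be independent.

\begin{proposition}\label{prop-place}
Assume (H1)--(H4), and let $\mathcal E$ be a property that $(\Phi,Y)$ has w.h.p. Then, w.h.p.\ over $(Y,X')$, there are a realization $\phi$ of $\Phi$ and an injection $\iota:Y_0\to X'$ such that $(\phi,Y)$ has $\mathcal E$ and
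\[
|\iota(y)-\pi\phi(y)|\le m^{-4}\qquad\text{for all }y\in Y_0 .
\]
Apart from the contribution of $\mathcal E$, the failure probability tends to zero uniformly under these hypotheses.
\end{proposition}

\begin{proof}
\emph{Step 1: counting patterns in $Y$.} A \emph{pattern} $\Theta$ of size $|\Theta|=k\ge1$ is a rooted plane tree with $k$ non-root vertices. Each non-root vertex $v$ carries powers of two $R_v,B_{v,1},\dots,B_{v,d'}\in[m^{-3},8]$, and it may be flagged. Set $B_{v,\alpha}=1$ for $\alpha>d'$. There are at most $4^k$ such trees, hence at most $(C_2\ell^{1+d'})^k$ patterns of size $k$, for a constant $C_2$.

A \emph{copy} of $\Theta$ at a pin $p$ puts the root at $p$. It assigns a point of $Y$ to every other vertex, and a companion point of $Y$ to every flagged vertex, all these points of $Y$ being distinct. The point at $v$ must be within $R_v$ of the point at its parent, have $\beta_\alpha\le B_{v,\alpha}$ for all $\alpha$, and be within $r$ of its companion if it has one.

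Let $N_p(\Theta)$ be the number of copies. Put $\omega(t)=I$ for $t<\delta$, and $\omega(t)=1$ otherwise. Integrating from the leaves, and using (H2), (H3) and $mr^N\le\epsilon$, we get
\[
\E N_p(\Theta)\le e(\Theta):=\epsilon^{\#\text{flags}}\prod_v\Big[Cm\,\omega(R_v)\prod_{\alpha=1}^N\min(R_v,B_{v,\alpha})\Big].
\]
Therefore the variable
\begin{equation}\label{eq-xi}
\xi_p=1+\sum_\Theta\frac{N_p(\Theta)}{e(\Theta)\,(2C_2\ell^{1+d'})^{|\Theta|}}
\end{equation}
has $\E\xi_p\le2$.

Divide $\Omega$ into $M^N$ cubes of side $1/M$. For each cube choose a pin nearest to it, and let $p(w)$ be the pin chosen for the cube containing $w$. Then $|w-p(w)|\le\dist(w,\cP)+1/M$. If $\dist(w,\cP)<1/M$, then (H1) forces $p(w)$ to be the pin nearest to $w$. In all cases,
\begin{equation}\label{eq-pin}
|w-p(w)|\le2\dist(w,\cP).
\end{equation}
Let $\bar\xi$ be the average of $\xi_{p(w)}$ over the cubes. By Markov's inequality, $\bar\xi\le\log\ell$ w.h.p. By a union bound, w.h.p.\ the points of $Y$ are at least $m^{-3}$ from each other and from the boundary.

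\emph{Step 2: the random set.} Let $\mathcal F$ be the event that, for $t\in\{\delta,4r\}$, every ball of radius $3Mt$ in $E$ contains at most $C(m(Mt)^d+\ell)$ points of $\pi\Phi(Y)$. For fixed $\phi$, the preimage under $\pi\phi$ of a ball of radius $4Mt$ has $\mu$-measure at most $C(Mt)^d$. In (I) this holds because $M^d$ balls of radius $8t$ cover the preimage, and in (II) because $\phi$ preserves $\mu$. By the occupancy bound, $\mathcal F$ holds w.h.p.

So w.h.p.\ $Y$ satisfies the conclusions of Step 1 and $\Pr(\mathcal E\cap\mathcal F\mid Y)\ge3/4$. Fix such a $Y$, and assume $Y_0\ne\emptyset$, since otherwise we are done. Divide $E$ into equal cubic cells of side $h\le m^{-4}$. The points $\pi\Phi(y)$, $y\in Y_0$, have a joint density. For small enough $h$ they therefore lie in different cells with probability at least $3/4$. Condition $\Phi$ on this event and on $\mathcal E\cap\mathcal F$, which together have probability at least $1/2$. Let $\mathcal A$ be the set of cells met by $\pi\Phi(Y_0)$.

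Fix distinct cells $e_1,\dots,e_k$ that all belong to $\mathcal A$ with positive probability. Let $f_{\mathbf y}$ be the unconditioned density of $(\Phi(y_i))_{i\le k}$, and let $\rho=\sum_{\mathbf y}f_{\mathbf y}$, summed over $k$-tuples of distinct points of $Y_0$. Then
\begin{equation}\label{eq-A}
\Pr(e_1,\dots,e_k\in\mathcal A)\le2h^{dk}\,\E\rho(w_1,\dots,w_k),
\end{equation}
where the $w_i$ are independent and uniform on the sets $\pi^{-1}(e_i)$.

\emph{Step 3: a pointwise bound on $\rho$.} Fix $\mathbf w=(w_1,\dots,w_k)$ and write $t_i=t_i(\mathbf w)$ and $s_i=\min_{j<i}|w_i-w_j|$, with $s_1=\infty$. Call $i$ \emph{anchored} if $t_i<s_i$, and give it the parent $p(w_i)$. Otherwise its parent is an index $j<i$ attaining $s_i$. Call $i$ \emph{isolated} if $|w_i-w_j|>4r$ for all $j\ne i$. This forest depends only on $\mathbf w$.

By Lemma~\ref{lem-stir}(a,b), we may take $f_{\mathbf y}(\mathbf w)=0$ unless
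\[
\frac{|w_i-w_j|}{|y_i-y_j|},\ \frac{\beta_\alpha(w_i)}{\beta_\alpha(y_i)}\in\Big[\frac12,\frac32\Big],
\qquad \tfrac12|y_i-p|-r\le|w_i-p|\le\tfrac32|y_i-p|+r
\]
for all $i\ne j$, all $\alpha$ and all $p\in\cP$. Consider a tuple $\mathbf y$ satisfying these conditions. Then $t_i(\mathbf y)\ge t_i/2$, so Lemma~\ref{lem-stir}(c) gives
\begin{equation}\label{eq-f}
f_{\mathbf y}(\mathbf w)\le\prod_iC\eta^{-N}/\nu(w_i,t_i).
\end{equation}
By these conditions and (\ref{eq-pin}), each $y_i$ is within $5t_i$ of its parent point. If $i$ is isolated, then $y_i$ is more than $2r$ from every other $y_j$. Being crowded, it has a companion in $Y$ within distance $r$. These companions are distinct and lie outside the tuple.

Label $i$ by $5t_i$ and by $2\beta_\alpha(w_i)$ for $\alpha\le d'$, each rounded up to a power of two. Flag $i$ if it is isolated. The forest then gives one pattern $\Theta_p$ for each pin $p$ that it uses, and $\mathbf y$ gives a copy of each. So there are at most $\prod_pN_p(\Theta_p)$ such tuples. Bound this product by (\ref{eq-xi}) and multiply by (\ref{eq-f}). The factors $\nu(w_i,t_i)$ cancel up to constants. Since $\xi_p\ge1$, we obtain
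\begin{equation}\label{eq-rho}
\rho(\mathbf w)\le(CKm)^k\,\epsilon^{\#\text{isolated}}\prod_i\omega(t_i)\prod_{i\text{ anchored}}\xi_{p(w_i)} .
\end{equation}

\emph{Step 4: averaging.} Call $i$ \emph{short} if $s_i\le4r$. A short index is not anchored, and any other index has $\omega(t_i)=1$. The function $\rho$ is symmetric, so (\ref{eq-rho}) also holds with the order of the indices reversed. Every non-isolated index is short in at least one of the two orders. Hence one of the orders has $\#\text{isolated}\ge k-2\,\#\text{short}$. With $\lambda=\sqrt\epsilon\le1$, that order satisfies $\epsilon^{\#\text{isolated}}\le\lambda^{k-2\#\text{short}}$. Therefore
\[
\rho(\mathbf w)\le(CKm)^k\Big(\prod_iA_i+\prod_iA_i^{\rm rev}\Big),\qquad
A_i=\lambda\,\xi_{p(w_i)}+\lambda^{-1}\big(\mathbf 1_{s_i\le4r}+I\,\mathbf 1_{s_i\le\delta}\big),
\]
where $A_i^{\rm rev}$ is defined in the same way from the reversed order.

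Now take the $w_i$ random as in (\ref{eq-A}), and condition on $w_1,\dots,w_{i-1}$. The point $w_i$ is equally likely to lie in each of the $M^N$ cubes, so $\E\xi_{p(w_i)}=\bar\xi\le\log\ell$. Let $t\in\{\delta,4r\}$. If $|w_i-w_j|\le t$, then $e_j$ is within $Mt$ of $e_i$. Our cells are all met by a configuration in $\mathcal F$, so there are at most $C(m(Mt)^d+\ell)$ such indices $j$. For each of them, $|w_i-w_j|\le t$ has probability at most $Ct^{N-d}M^{-d}$. In (I) this is because a ball of radius $t\le1/M$ meets $O(1)$ of the $M^d$ pieces of $\pi^{-1}(e_i)$. In (II) it is because the last coordinate of $w_i$ is uniform. Thus $s_i\le t$ has conditional probability at most $C\theta(t)$, and
\[
\E[A_i\mid w_1,\dots,w_{i-1}]\le\lambda\log\ell+C\epsilon/\lambda\le C\sqrt\epsilon\,\log\ell .
\]
The reversed order is handled identically. By (\ref{eq-A}), the set $\mathcal A$ satisfies the hypothesis of Fact~\ref{fact-spread} with $|V|=h^{-d}$ and $q=CKm\sqrt\epsilon\,(\log\ell)\,h^d$.

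\emph{Step 5: conclusion.} By (H4), $K_0q|V|\ell\le Cm/(\log\ell)^2\le|X'|$. With probability at least $1-m^2h^d$, the points of $X'$ lie in different cells. Given this, their cells form a uniformly random set of size $|X'|$. By Fact~\ref{fact-spread}, that set w.h.p.\ contains a realization of $\mathcal A$. This realization provides $\phi$ and $\iota$.
\end{proof}

\section{Proofs of the main theorems}

\subsection{Proof of Theorem \ref{thm-high}}\label{app-high}

Use geometry (II) with any one pin. Map $[0,1]^n$ to $\Omega$ by keeping the first $d+1$ coordinates and reading the last of them modulo $1$. This map is $1$-Lipschitz. Write $y_z$ for the image of $z\in Z$, and let $Y=(y_z)$, a uniform sample. Take
\[
I=1,\qquad \delta=r=m^{-2/(2d+1)},\qquad \eta=m^{-2c},\qquad c=\tfrac1{16(d+1)^2}.
\]
Then $\epsilon\le4m^{-1/(2d+1)}$ and $K=m^{1/(8d+8)}\ell^{d+1}$, so (H4) holds. Let $\mathcal E$ say that $\pi\Phi(Y)$ is $\Delta_0$-uniform. Given $\Phi$, this list is an i.i.d.\ uniform sample, so $\mathcal E$ holds w.h.p.\ by Fact~\ref{fact-match}.

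Take $\phi$ and $\iota$ from Proposition~\ref{prop-place}, and put $F(z)=\pi\phi(y_z)$. By Fact~\ref{fact-match}, (\ref{eq-sparse}) and Lemma~\ref{lem-hall}, $\iota$ extends to a bijection $g:Z\to X$. It satisfies $|g-F|\le m^{-4}$ at crowded points and $|g-F|\le7\Delta_0$ at all others. Two crowded points are w.h.p.\ at least $m^{-3}$ apart, and every other pair is more than $r$ apart. Hence, on $Z$,
\begin{equation}\label{eq-book}
\Lip(g-F)\le2/m+14\Delta_0/r .
\end{equation}
Here $\Delta_0/r=\ell^{4/5}m^{-1/(d(2d+1))}$. By Lemma~\ref{lem-stir}(a), $F-\Pi$ has supremum and Lipschitz constant at most $C\eta\ell$. So $g-\Pi$ has supremum and Lipschitz constant at most $m^{-c}$ on $Z$. Extend it to $[0,1]^n$ with the same two bounds, add $\Pi$, and clip each coordinate to $[0,1]$. This is the required map, and $T\circ g$ interpolates.

If $T$ is the identity, we also have $L_m\ge\operatorname{diam}X/\operatorname{diam}Z$, which tends to $1$ in probability. \hfill$\square$

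\subsection{Proof of Theorem \ref{thm-equal}}\label{app-equal}

\emph{Upper bound.} Use geometry (I) with one pin, and let $Y$ be $Z$ modulo $1$. Take
\[
M=\lceil\ell^{4.9}\rceil,\qquad I=1,\qquad \delta=r=\ell^{-4.1}m^{-1/d},\qquad \eta=c_0/\ell .
\]
Since $d\ge2$, we have
\begin{equation}\label{eq-H4}
\epsilon\le4\ell^{-4.1d},\qquad K\ell\sqrt\epsilon\le C\ell^{d+2-2.05d}\le C\ell^{-0.1},
\end{equation}
so (H4) holds. Repeat the argument of Appendix~\ref{app-high} with $F=\tau\pi\phi$, and with $\mathcal E$ saying that $\tau\pi\Phi(Y)$ is $\Delta_0$-uniform. Folding doubles the error at crowded points, so (\ref{eq-book}) holds with $4/m$ in place of $2/m$. Thus $\Lip(g)\le3M+4/m+14\ell^{4.9}\le\ell^5$.

\emph{Lower bound.} Since $T$ is bi-Lipschitz, we may assume that it is the identity. Put
\[
k=\lceil\log\ell\rceil,\qquad C_3=2^{d+2},\qquad u=m^{-1}(C_3k^2/\ell)^k\le1/m,\qquad m_1=\lfloor(m/2)^{1/d}\rfloor^d\ge m/3 .
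\]
We can couple $Z$ so that w.h.p.\ it contains a Poisson process of intensity $m_1$. Divide the cube into $m_1$ cells of side $s$. Call a cell \emph{good} if it contains exactly $k+1$ Poisson points, and these can be labeled $y_0,\dots,y_k$ so that $\prod_{i=1}^k(4|y_i-y_0|/s)^d\le u$.

Given $k+1$ independent uniform points of a cell, with probability $2^{-d(k+1)}$ the point $y_0$ is within $s/4$ of the center and all the others are within $s/4$ of $y_0$. The $k$ factors are then independent and uniform on $[0,1]$. Their product is at most $u$ with probability at least $u(\log\frac1u)^{k-1}/(k-1)!$. So the expected number of good cells is at least
\[
\frac m3\cdot\frac{2^{-d(k+1)}}{e\,(k+1)!}\cdot\frac{u\,\ell^{k-1}}{(k-1)!}\ \ge\ c\,\frac{4^k}{\ell}\ \longrightarrow\ \infty .
\]
The cells are independent. Hence w.h.p.\ $Z$ contains distinct points $y_0,\dots,y_k$ with $\prod_i(2|y_i-y_0|)^d\le u(3/m)^k$. Given $Z$, the expected number of tuples of $k+1$ distinct points of $X$ that could be their image under an $L$-Lipschitz map is at most
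\[
m^{k+1}\prod_{i=1}^k(2L|y_i-y_0|)^d\le(3C_3k^2L^d/\ell)^k .
\]
For $L^d=\ell/(6C_3k^2)$ this is $2^{-k}$, which tends to zero. \hfill$\square$

\subsection{Proof of Theorem \ref{thm-low}}\label{app-low}

Let $b_1'\le b_2'\le\cdots$ be the distances within $T(X\setminus X')$.

\emph{Step 1: short distances.} Among $m$ uniform points of $[0,1]^k$, the number of pairs within distance $t\le1$ has mean of order $m^2t^k$ and variance at most $C(m^2t^k+m^3t^{2k})$. Apply Chebyshev's inequality along dyadic values of $m^2t^k$, and use that $T$ is bi-Lipschitz. For any $j_0$, with probability at least $1-C/j_0$,
\begin{equation}\label{eq-order}
a_j\asymp(j/m^2)^{1/n},\qquad b_j\asymp b_j'\asymp(j/m^2)^{1/d}\qquad\text{for all }j_0\le j\le\sqrt m,
\end{equation}
with constants independent of $j_0$. In that range, $b_j/a_j$ and $b_j'/a_j$ have order $j^{-\gamma/2}m^\gamma$.

\emph{Step 2: parameters.} Use geometry (I), with $r$ and $\eta$ as in Appendix~\ref{app-equal}. Put
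\begin{gather*}
M=\lceil m^{1/(2d^2)}\rceil,\qquad M_0=\frac{m^\gamma}{M\ell^6},\qquad a_*=\ell^{11d}m^{-2/n},\\
\delta=M_0^{-n/(d-n)},\qquad \sigma=M_0a_*,\qquad I=(\delta/\sigma)^{d-n}.
\end{gather*}
Since $\gamma/2>1/d^2$, any power of $\ell$ times $M$ is $o(m^{\gamma/2})$. Direct substitution gives
\[
\delta=m^{-2/d}(M\ell^6)^{n/(d-n)},\qquad M\sigma=m^{-2/d}\ell^{11d-6},\qquad I=M^d\ell^{6d-11d(d-n)}\le M^d\ell^{-5d}.
\]
Thus $1\le I\le m$, $\sigma\le\delta$, $M\delta\le m^{-1/d}$ and $m^{-3}\le\delta\le r\le1/(5M)$. Also $\theta(\delta)\le2\ell M^{-d}$, so $I\theta(\delta)\le2\ell^{1-5d}$. Hence (\ref{eq-H4}) holds again, and so does (H4).

\emph{Step 3: winding the noise cube.} Let $q=M_0^{1/(d-n)}$, so that $\delta=q^{-n}$. By Bertrand's postulate there are distinct primes $p_{ij}\in[q,Cq]$ for $i\le n$ and $j\le d-n$. Put $Q_i=\prod_jp_{ij}\le CM_0$ and $R_j=\prod_ip_{ij}\ge1/\delta$. Define $H:[0,1]^n\to\T^d$ by
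\[
H(z)=\Big(Q_1z^1,\dots,Q_nz^n,\ \sum_i\frac{Q_iz^i}{p_{i1}},\dots,\sum_i\frac{Q_iz^i}{p_{i,d-n}}\Big)\bmod1 .
\]
Then $\Lip(H)\le CM_0$. Let $z$ be uniform. The fractional parts of the numbers $Q_iz^i$ are independent and uniform. By the Chinese remainder theorem, so are the residues $\lfloor Q_iz^i\rfloor\bmod p_{ij}$, and they are independent of the fractional parts. So the first $n$ coordinates of $H(z)$ are uniform. Given these, the other coordinates are independent and uniform on cosets of $R_j^{-1}\Z/\Z$. Consequently,
\begin{equation}\label{eq-H}
\Pr(H(z)\in B(y,t))\le Ct^n(t+\delta)^{d-n}\qquad\text{for all }y,t .
\end{equation}
Adding an independent uniform vector of $\{0\}^n\times\prod_j[0,1/R_j]$ makes $H(z)$ exactly uniform. By Fact~\ref{fact-match}, $H(Z)$ is therefore w.h.p.\ $2\Delta_0$-uniform.

\emph{Step 4: the closest pairs.} Call a pair in $Z$ \emph{tight} if its length is at most $a_*$, and let $J$ be the number of tight pairs. Put $r_0=\ell^{-11d-1}m^{-1/n}\ge a_*$, and let $C_1$ be a large constant. The following hold w.h.p.
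\begin{enumerate}
\item[(i)] $1\le J\le\ell^{11dn+1}$.
\item[(ii)] No third point of $Z$ is within $r_0$ of a member of a tight pair. In particular, tight pairs are disjoint.
\item[(iii)] Members of disjoint tight pairs have $H$-images at least $C_1/M$ apart.
\item[(iv)] The $J$ closest pairs of $T(X\setminus X')$ are disjoint and have lengths at most $\ell^Cm^{-2/d}$.
\end{enumerate}
Indeed, $\E J\le C\ell^{11dn}$. The expected numbers of violations of (ii) and (iii) are at most $C\ell^{-n}$ and, by (\ref{eq-H}), $C\ell^{22dn}(C_1/M)^d$. The bound $J\ge1$ and the lengths in (iv) follow from (\ref{eq-order}) with $j_0=\lceil\ell\rceil$. Disjointness in (iv) follows because the expected number of triples of examples with diameter at most $2\ell^Cm^{-2/d}$ tends to zero.

Condition on $X\setminus X'$, on the set of indices that occur in tight pairs, and on the positions of those noise vectors. This determines (i), (iii), (iv) and the disjointness of tight pairs, and we assume that these hold. Match the $j$th closest pair of $Z$ to the pair of $X\setminus X'$ that gives $b_j'$, for each $j\le J$. Let $z_j^*\mapsto x_j^*$ be one of the two matched couples.

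Choose $p_j\in\T^d$ with $\tau\pi(p_j)=x_j^*$ and $|p_j-H(z_j^*)|\le1/M$. Take the move from the proof of Lemma~\ref{lem-stir} with center $H(z_j^*)$, scale $s=C_1/(2M)$ and parameter $v=(p_j-H(z_j^*))/s$. It sends $H(z_j^*)$ to $p_j$, and $|v|\le2/C_1$. By (iii) these moves have disjoint supports. For large $C_1$, they form a volume-preserving map $\Psi$ with $\Lip(\Psi-\id)\le1/2$. The pins $\cP=\{p_1,\dots,p_J\}$ satisfy (H1).

\emph{Step 5: the other points.} For each $z\in Z$ outside the tight pairs, put $y_z=\Psi H(z)+\kappa_z$, where the $\kappa_z$ are independent and uniform on $[-\sigma,\sigma]^d$. Let $Y=(y_z)$. Let $\mu$ be the law of $\Psi H(z)+\kappa_z$ for a uniform $z$. By (\ref{eq-H}) and $\sigma\le\delta$, it satisfies (H2).

Under our conditioning, the remaining noise vectors are uniform subject to being more than $a_*$ from all other noise vectors. Given all the others, each is uniform on a set of volume at least $1-m(2a_*)^n\ge1/2$. The chain rule gives (H3).

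Apply Proposition~\ref{prop-place} with the trivial property $\mathcal E$, and set $F=\tau\pi\phi\Psi H$ and $\Delta=10M\Delta_0$. The map $\tau\pi\phi\Psi$ is $5M$-Lipschitz and preserves the uniform distribution. So $F(Z)$ is $\Delta$-uniform, and $\Lip(F)\le CMM_0=Cm^\gamma\ell^{-6}$.

Define $g$ on tight pairs as in Step 4, and put $g(z)=\tau\iota(y_z)$ when $y_z$ is crowded. On tight pairs, Lemma~\ref{lem-stir}(b) and (iv) give $|g-F|\le2Mr+CM\sigma+Cb_J'\le\Delta$. At crowded points, $|g-F|\le2m^{-4}+3M\sigma\le4M\sigma\le\Delta$. The matched points of $X$ lie in $X'$, apart from $2J=o(m\Delta^d)$ of them. By (\ref{eq-sparse}) and Lemma~\ref{lem-hall}, $g$ extends to a bijection $Z\to X$ with $|g-F|\le7\Delta$.

Let $z,z'$ be a pair that is not tight. We bound $(|g-F|(z)+|g-F|(z'))/|z-z'|$ in three cases.
\begin{itemize}
\item If $z$ or $z'$ belongs to a tight pair, then (ii) gives the bound $14\Delta/r_0\le M\ell^Cm^{\gamma/2}$.
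\item If $y_z$ and $y_{z'}$ are both crowded, the bound is $8M\sigma/a_*=8MM_0$.
\item Otherwise $r<|y_z-y_{z'}|\le CM_0|z-z'|+2\sigma\le CM_0|z-z'|$. The bound is $C\Delta M_0/r\le CMM_0\ell^{4.9}$.
\end{itemize}
All three bounds are at most $Cm^\gamma\ell^{-1.1}$. So w.h.p.
\begin{equation}\label{eq-upper}
L_m\le\max\Big\{\max_{j\le J}b_j'/a_j,\ Cm^\gamma\ell^{-1.1}\Big\}.
\end{equation}

\emph{Step 6: conclusion.} Take $j_0=\lceil(\log\ell)^{1/4}\rceil$ and $j_1=\lceil(\log\ell)^{1/2}\rceil$. By exchangeability, the $j_1$ closest pairs of examples avoid $T(X')$ with probability at least $1-Cj_1/\log\ell$. So w.h.p.\ $b_j'=b_j$ for $j\le j_1$. By (\ref{eq-order}), w.h.p.\ every other term in (\ref{eq-upper}) is smaller than $b_{j_0}/a_{j_0}$. Together with (\ref{eq-trivial}), this gives
\[
L_m=\max_{j\le j_1}b_j/a_j=\max_jb_j/a_j\qquad\text{w.h.p.},
\]
which is the first statement.

Now apply (\ref{eq-order}) with a fixed large $j_0$. With probability at least $1-C/j_0$, the terms with $j_0\le j\le j_1$ are at most $Cj_0^{-\gamma/2}m^\gamma$, and the term $j_0$ is at least $cj_0^{-\gamma/2}m^\gamma$. The earlier terms are at most $b_{j_0}/a_1$, and $\Pr(a_1\le tm^{-2/n})\le Ct^n$. This proves the second statement.

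If $T$ is the identity, Fact~\ref{fact-poisson} gives the limit of $m^{-\gamma}\max_{j\le j_0}b_j/a_j$, namely $\max_{j\le j_0}(2\Gamma_j')^{1/d}/(2\Gamma_j)^{1/n}$. These ratios tend to zero almost surely as $j\to\infty$, by the law of large numbers. Letting $j_0\to\infty$ and using the bound on the later terms proves the third statement. \hfill$\square$

\section{Proofs of the corollaries}\label{app-cor}

\noindent\textbf{Proof of Corollary \ref{cor-joint}:} The generator $T\circ\Pi$ shows that the population value is zero. The minimum in (\ref{eq-gan}) is attained, by compactness, so it is zero exactly when $L_m\le L$. Apply Theorems~\ref{thm-high} and~\ref{thm-equal}. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor-cons}:} Suppose $n>d/2$, so that $n\ge2$. By Fact~\ref{fact-match}, w.h.p.\ every interpolating $G$ with $\Lip(G)=L_m$ satisfies
\[
W_1(G_\#P_z,P_x)\le L_mW_1(P_z,\widehat P_z)+W_1(\widehat P_x,P_x)\le\ell\,\big(L_mm^{-1/n}+\Lip(T)\,m^{-1/d}\big).
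\]
This tends to zero in probability by Theorems~\ref{thm-high}--\ref{thm-equal}, since $\gamma<1/n$ when $d/2<n<d$.

Suppose $n\le d/2$, so that $\gamma\ge1/n$. Let $g$ be an optimal bijection, let $B$ be the diameter of the range of $T$, and put $v^\alpha=\min_xT(x)^\alpha$. Define
\[
G(z)^\alpha=\max\Big\{v^\alpha,\ \max_i\big(T(g(z_i))^\alpha-L_m|z-z_i|\big)\Big\}.
\]
Then $G$ interpolates, $\Lip(G)=L_m$, and $G(z)=v$ whenever $\dist(z,Z)\ge B/L_m$.

Given $\varepsilon>0$, Theorem~\ref{thm-low} provides $R$ such that $B/L_m\le Rm^{-1/n}$ with probability at least $1-\varepsilon$ for large $m$. The volume of $\{z:\dist(z,Z)>Rm^{-1/n}\}$ has mean at least $(1-(2R)^n/m)^m$. Changing one noise vector changes it by at most $(2R)^n/m$. By McDiarmid's inequality, it is w.h.p.\ at least $\frac12e^{-(2R)^n}$. On these two events, $G_\#P_z$ has an atom of at least that mass at $v$. Since $P_x(B(v,t))\le Ct^d$ for all $t$, the distance $W_1(G_\#P_z,P_x)$ is then bounded below by a positive constant that does not depend on $m$. \hfill$\square$

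\end{document}
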